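\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ \emph{#1.}}

\title[Nowhere continuous Schrödinger potentials]{Nowhere continuous Schrödinger potentials, and two sharp criteria for continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

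\begin{document}

\begin{abstract}
On $\Rd$, the Schrödinger system with a positive continuous kernel and positive continuous marginal densities is known to be solvable almost everywhere. We ask when it has a continuous solution. We first characterize the kernels for which this is true for all such marginals. The condition fails for a radial real-analytic kernel, and for a Lévy process with positive Schwartz transition densities. In both cases there are smooth marginals for which one potential is essentially unbounded on every open set. We then show that a pair of marginals gives a continuous solution for every positive continuous convolution kernel, bounded or not, if and only if both densities are directly Riemann integrable.
\end{abstract}

\maketitle
\tableofcontents

The system introduced by Schrödinger in \cite{Sch31} asks for two nonnegative functions $f$ and $g$ on $\Rd$ such that
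\begin{equation}\label{eq-S}
f(x)\int p(x,y)g(y)\,dy=\mu(x),\qquad
g(y)\int p(x,y)f(x)\,dx=\nu(y).
\end{equation}
As in Fortet's article \cite{Fort40}, our data are continuous. A \emph{kernel} is a continuous function $p:\Rd\times\Rd\to(0,\infty)$, and a \emph{marginal} is a continuous, everywhere positive probability density on $\Rd$. A \emph{convolution kernel} is a kernel of the form $p(x,y)=\theta(y-x)$; we identify it with $\theta$.

If the equations are only required almost everywhere, nothing more has to be assumed. After the work of Fortet, Beurling \cite{Beu60} and Jamison \cite{Jam74}, a proof of existence and uniqueness in this sense can be found in the article \cite{GNB22} by Ghosal, Nutz and Bernton; see Lemma \ref{res-ae} below. Hence the functions
\begin{equation}\label{eq-uv}
u(x):=\int p(x,y)g(y)\,dy,\qquad v(y):=\int p(x,y)f(x)\,dx
\end{equation}
are determined \emph{at every point}, up to $(u,v)\mapsto(\kappa u,v/\kappa)$ with $\kappa>0$. They take values in $(0,\infty]$ and are finite almost everywhere. The Schrödinger potentials are $-\log u$ and $-\log v$, and $u$ solves Fortet's equation
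\[
u(x)=\int p(x,y)\Big[\int p(x',y)\,u(x')^{-1}\mu(x')\,dx'\Big]^{-1}\nu(y)\,dy,\qquad x\in\Rd.
\]
The system \eqref{eq-S} can be solved at every point if and only if $u$ and $v$ are finite everywhere, and then $f=\mu/u$ and $g=\nu/v$. We say that it has a \emph{continuous solution} when $u$ and $v$ are finite and continuous.

\subsection*{Motivation}

In his notes \cite{Leo19} on Fortet's proof (see also Essid and Pavon \cite{EP19}), Léonard looks for a solution $u$ which is finite everywhere. Fortet's integral criterion provides one \cite[Theorem 5.6]{Leo19}. To avoid integral estimates, Léonard assumes instead that
\begin{equation}\label{eq-Leo}
\sup_{x\in K}p(x,y)\le\sum_{j\le J}c_j\,p(x_j,y),\qquad\forall y,
\end{equation}
for a compact set $K$ and finitely many points $x_j$ \cite[Hypotheses 1.7]{Leo19}. He verifies this for bounded radial kernels whose profile is eventually non-increasing \cite[Corollary 1.10]{Leo19}, and he recommends looking for improvements in this direction.

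We determine how far one can go if the solution is to be continuous. The continuity results known to us rest on sufficient conditions, such as Fortet's integral criterion, a kernel bounded away from $0$ and $\infty$ \cite{Beu60}, compact supports, or the Gaussian form of the kernel. Pointwise bounds on potentials under growth assumptions on the cost $-\log p$ are proved in \cite[Section 5]{GN22}. In unregularized transport, local bounds for translation invariant costs under geometric assumptions go back to Gangbo and McCann \cite{GM96}. We are not aware of an earlier necessary condition, or of a continuity theorem covering all convolution kernels.

\section{Main results}

We write $|A|$ for the Lebesgue measure of $A$ and $B_r$ for the closed ball of radius $r$ centered at the origin.

We call $u$ \emph{wild} if the set $\{u=\infty\}$ is dense. In this case \eqref{eq-S} has no pointwise solution. Moreover, $u$ is essentially unbounded on every nonempty open set (Lemma \ref{res-lsc}), so that no modification on a null set makes the potential $-\log u$ continuous, as a real function, at even one point.

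\subsection*{First theorem}

Here the kernel is fixed and the marginals are arbitrary.

\begin{definition}
A kernel $p$ is \emph{spread} if for every nonempty compact set $K\subset\Rd$ there is $\delta>0$ such that
\[
\Big|\Big\{x\in B_{1/\delta}:\ p(x,y)\ge\delta\max_{x'\in K}p(x',y)\Big\}\Big|\ge\delta,\qquad\forall y\in\Rd.
\]
\end{definition}

For a convolution kernel it is enough to test $K=\{0\}$, as one sees by translating the point where the maximum is attained. So $\theta$ is spread if and only if, for some $\delta>0$,
\begin{equation}\label{eq-N}
\big|\{h\in B_{1/\delta}:\ \theta(z+h)\ge\delta\,\theta(z)\}\big|\ge\delta,\qquad\forall z\in\Rd.
\end{equation}

\begin{theorem}\label{res-1}
Let $p$ be a kernel.
\begin{enumerate}[(a)]
\item If $p$ is spread, then $u$ is finite and continuous for all marginals $\mu,\nu$.
\item If $p$ is not spread, there are marginals for which $u$ is essentially unbounded on some ball.
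\item If $\theta$ is a convolution kernel which is not spread, there are marginals for which $u$ is wild. When $\theta$ is a Schwartz function, one can prescribe $\mu$ arbitrarily and take $\nu$ of class $C^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec-kernel}.
\end{proof}

Exchanging the two variables gives the corresponding statement for $v$. Since \eqref{eq-N} is invariant under $\theta\mapsto\theta(-\,\cdot)$, it is necessary and sufficient for a convolution kernel to give a continuous solution for all marginals. It is also necessary and sufficient for pointwise solvability for all marginals.

\subsection*{Second theorem}

Now a marginal is fixed and the convolution kernel is arbitrary. For $k\in\ZZ^d$, set $Q_k:=k+(0,1)^d$. A marginal $\nu$ is \emph{directly Riemann integrable} if
\begin{equation}\label{eq-dri}
\sum_{k\in\ZZ^d}\nu_k<\infty,\qquad\text{where }\nu_k:=\sup_{Q_k}\nu.
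\end{equation}
This is the condition which appears in the key renewal theorem \cite[Section XI.1]{Fel71}.

\begin{theorem}\label{res-2}
Let $\nu$ be a marginal.
\begin{enumerate}[(a)]
\item If \eqref{eq-dri} holds, then $u$ is finite and continuous for every convolution kernel and every marginal $\mu$.
\item If \eqref{eq-dri} fails, then for every marginal $\mu$ there is a $C^\infty$ convolution kernel, possibly unbounded, for which $u$ is wild.
\item If \eqref{eq-dri} fails, there are a convolution kernel $\theta$ and a marginal $\mu$, both in the Schwartz class, for which $u$ is wild.
\end{enumerate}
\end{theorem}

\begin{proof}
These are Propositions \ref{res-slide}, \ref{res-random} and \ref{res-schwartz}.
\end{proof}

\begin{corollary}\label{res-pair}
Let $\mu$ and $\nu$ be marginals. The system \eqref{eq-S} has a continuous solution for every convolution kernel, bounded or not, if and only if both $\mu$ and $\nu$ are directly Riemann integrable.
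\end{corollary}

\begin{proof}
Apply (a) and (b) to $u$, and then to $v$ after exchanging the variables.
\end{proof}

\begin{remarks}\
\begin{enumerate}[(i)]
\item Part (a) requires no monotonicity, growth condition or modulus of continuity of $\theta$. It applies as soon as $\nu(y)=O(|y|^{-d-\varepsilon})$ for some $\varepsilon>0$, so that $\nu$ need not even have a first moment.
\item No moment condition can replace \eqref{eq-dri}. Indeed, by adding very narrow bumps of height one to a Gaussian density and normalizing, one violates \eqref{eq-dri} and keeps sub-Gaussian tails.
\end{enumerate}
\end{remarks}

\subsection*{The case of Markov processes}

In Schrödinger's problem, $p$ is the transition density of a Markov process. This does not exclude wild potentials, even if the process is strongly regularizing.

\begin{theorem}\label{res-3}\
\begin{enumerate}[(a)]
\item There is a Lévy process on $\RR$ with bounded jumps such that, for every $t>0$, its density $\theta_t$ is a positive Schwartz function which is not spread. Consequently, for every $t>0$ and every marginal $\mu$, there is a $C^\infty$ marginal $\nu$ for which $u$ is wild.
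\item Consider a strong Markov process on $\Rd$ with continuous paths. Suppose that its transition densities $p_t(x,y)$ are symmetric and continuous in $(x,y)$, and that for some $A\ge1$ and $T>0$,
\begin{equation}\label{eq-Aronson}
A^{-1}e^{-A|x-y|^2/t}\le t^{d/2}p_t(x,y)\le A\,e^{-|x-y|^2/(At)},\qquad 0<t\le T.
\end{equation}
Then $p_T$ is spread, and \eqref{eq-S} with $p=p_T$ has a continuous solution for all marginals.
\end{enumerate}
\end{theorem}

\begin{proof}
The assertions about the kernels are proved in Section \ref{sec-Markov}. The consequences follow from Theorem \ref{res-1}.
\end{proof}

Part (b) covers the diffusions generated by $\operatorname{div}(a\nabla)$, where the symmetric matrix field $a$ is measurable, bounded and uniformly elliptic \cite{Aro67,Str88}.

\subsection*{Outline of the rest of the article}

Section \ref{sec-ex} contains explicit examples, and Section \ref{sec-informal} explains where \eqref{eq-dri} comes from. Three preliminary lemmas are collected in Section \ref{sec-prelim}. Each of the last three sections proves one theorem.

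\section{Some examples and comments}\label{sec-ex}

By continuity and positivity, \eqref{eq-N} only needs to be checked for large $|z|$. By dominated convergence, it fails as soon as there are points $z_k$ such that
\begin{equation}\label{eq-fail}
\theta(z_k+h)/\theta(z_k)\longrightarrow0\qquad\text{for almost every }h.
\end{equation}

\subsection*{Radial kernels}

A radial kernel whose profile is eventually non-increasing is spread: for large $|z|$, we have $\theta(z+h)\ge\theta(z)$ for all $h$ in the unit ball centered at $-z/|z|$. Thus the solution of \cite[Corollary 1.10]{Leo19} is continuous for all marginals in our sense.

This is no longer true if monotonicity is dropped. The kernel
\[
\theta(z)=\exp\Big(-\sqrt{1+|z|^2}-|z|^2\sin^2|z|\Big)
\]
is radial, real-analytic and in the Schwartz class. Take $z_k=k\pi e_1$. Then $|z_k+h|-k\pi\to h_1$, so that \eqref{eq-fail} holds whenever $h_1\notin\pi\ZZ$. With $\mu$ Gaussian, there is therefore a smooth marginal $\nu$ for which $u$ is wild. By Corollary \ref{res-pair}, the same kernel gives a continuous solution when both marginals are Gaussian.

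\subsection*{Perturbing the Gaussian kernel}

Let $\theta(z)=\exp(-|z|^2+w(z))$ with $w$ continuous. Linear growth is the largest size of $w$ which always preserves continuity.
\begin{enumerate}[(i)]
\item Suppose that $|w(z)|\le C(1+|z|)$. If $|z|$ is large and $h$ is in the unit ball centered at $-(C+2)z/|z|$, then $|z+h|\le|z|-C-1$. This gives $\log\theta(z+h)-\log\theta(z)\ge2|z|-O(1)$, and $\theta$ is spread.
\item Let $\omega\ge0$ be continuous with $\omega(r)/r\to\infty$. Take a continuous function $\tau:[0,\infty)\to[0,1]$ which equals $1$ at the integers $k\ge1$ and vanishes outside the intervals $[k-2^{-k},k+2^{-k}]$. Put $w(z)=\tau(|z|)\,\omega(|z|)$ and $z_k=ke_1$. If $h_1\notin\ZZ$, the ratio in \eqref{eq-fail} is at most $e^{2k|h|-\omega(k)}$ for large $k$. So $\theta$ is not spread, although $0\le w(z)\le\omega(|z|)$.
\end{enumerate}

\subsection*{Testing the domination hypothesis}

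Condition \eqref{eq-Leo} does not make $u$ finite everywhere, even if it holds for all compact sets. On $\RR$, take
\[
p(x,y)=e^{-x^2y^2},\qquad\mu(x)=\frac{e^{-x^2}}{\sqrt\pi},\qquad\nu(y)=\frac1{\pi(1+y^2)}.
\]
We have $p(x,y)\le p(0,y)$ for all $x,y$. The solution is $f(x)=|x|e^{-x^2}/\pi$ and $g=1$, so that $u(x)=\sqrt\pi/|x|$ is infinite at the dominating point. Hence the bound $u_*\le1$ stated in \cite[Proposition 6.1]{Leo19}, and even the finiteness of the solution at every point, need a further assumption. This example does not affect the existence statement \cite[Theorem 1.9]{Leo19}, which concerns measures. Lemma \ref{res-linear} gives the appropriate replacement for \eqref{eq-Leo}: the domination must survive the removal of any small set of dominating points.

\subsection*{Comments}

Translation invariance is essential in Theorem \ref{res-2}-(a). Start from the radial example above, with $d=1$, $\mu$ Gaussian and $u$ wild. Let $S$ be the increasing diffeomorphism which maps $\mu$ to $\nu$. By a change of variables, the smooth bounded kernel $\theta(S(y)-x)$ with two Gaussian marginals has the same wild function $u$.

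We do not know whether regularity beyond continuity holds for all smooth convolution kernels when the marginals are Gaussian. The Lévy process of Theorem \ref{res-3} has only negative jumps, and we do not know whether a symmetric example exists.

\section{Informal presentation of the proofs}\label{sec-informal}

Theorem \ref{res-1} is essentially linear. One can choose $g$ first and read off the marginals afterwards. The question is then whether $\int p(\cdot,y)g(y)\,dy$ can be finite almost everywhere without being continuous.

For Theorem \ref{res-2}, eliminate $g$ from \eqref{eq-S}:
\[
\mu(x)=\int\frac{\theta(y-x)f(x)}{(\theta*f)(y)}\,\nu(y)\,dy.
\]
Each point $y$ distributes its mass among the points $x$, in proportion to $\theta(y-x)f(x)$. Where $f$ is very small, bounded regions supply almost nothing, and the density $\mu(x)$ has to come from far away.

A dominant narrow peak of $\theta$ at $z$ acts as a translation, and it delivers the density $\nu(x+z)$ at $x$. With one well placed peak in each unit cube, the supply at a chosen point is $\sum_k\nu_k$. If this series diverges, $f$ has to vanish at that point.

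If the series converges, one expects the distant supply to be too small for $f$ to approach zero. However, $\theta$ may have an arbitrary fine structure, which makes explicit lower barriers for $f$ hard to find. We use as a barrier the solution of an auxiliary Schrödinger system with the same kernel. It is only known to be well behaved almost everywhere, but a translation moves one of its good points to any nearby location. The use of an auxiliary system is borrowed from Fortet's twisting argument \cite[Section 6]{Leo19}. The comparison with translates is in the spirit of the sliding method of Berestycki and Nirenberg \cite{BN91}.

\section{Preliminary results}\label{sec-prelim}

We use the conventions $1/\infty=0$ and $0\times\infty=0$. We shall also use that any positive function which is locally bounded away from zero dominates a positive Schwartz function. It suffices to sum the lattice translates of a wide enough bump function with sufficiently small positive coefficients.

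\subsection*{The almost everywhere solution}

Given a kernel $p$, set
\[
\alpha(z):=1\vee\max\{p(x,y):\ |x|,|y|\le|z|\}.
\]
This function is continuous, and
\begin{equation}\label{eq-alpha}
p(x,y)\le\alpha(x)\alpha(y).
\end{equation}

\begin{lemma}[\cite{GNB22}]\label{res-ae}
Let $p$ be a kernel and let $\mu,\nu$ be nonnegative integrable functions with the same positive integral. There are measurable functions $f,g:\Rd\to[0,\infty)$, vanishing where $\mu$ and $\nu$ respectively vanish, which satisfy \eqref{eq-S} almost everywhere. They are unique up to null sets and up to $(f,g)\mapsto(f/\kappa,\kappa g)$.
\end{lemma}

\begin{proof}
We may assume that both integrals are $1$. By \cite[Corollary 2.6]{GNB22}, if $q$ is positive and continuous with $\iint q\,\mu\otimes\nu=1$, there are Borel functions $\varphi,\psi$ with values in $(0,\infty)$ such that
\[
\varphi(x)\int q(x,y)\psi(y)\nu(y)\,dy=1,\qquad
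\psi(y)\int q(x,y)\varphi(x)\mu(x)\,dx=1
\]
for $\mu$-almost every $x$ and $\nu$-almost every $y$. They are almost surely unique up to reciprocal constants. By \eqref{eq-alpha}, this applies to $q=c\,p/(\alpha\otimes\alpha)$ for a suitable $c>0$. The substitution $f=c\varphi\mu/\alpha$, $g=\psi\nu/\alpha$ turns this system into \eqref{eq-S}.
\end{proof}

When $\mu$ and $\nu$ are marginals, we always work with the versions $f=\mu/u$ and $g=\nu/v$, which are defined everywhere.

\begin{lemma}\label{res-lsc}
The functions $u$ and $v$ of \eqref{eq-uv} are lower semicontinuous and locally bounded away from zero. On an open set, the supremum of $u$ equals its essential supremum. If $\mu$ and $\nu$ are marginals, $f$ and $g$ are locally bounded.
\end{lemma}

\begin{proof}
Lower semicontinuity follows from Fatou's lemma. Both functions are positive, so they are bounded away from zero on compact sets, which gives the last assertion. Finally, the sets $\{u>M\}$ are open, so their intersections with an open set are empty or have positive measure.
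\end{proof}

\subsection*{A linear form of the spreading condition}

\begin{lemma}\label{res-linear}
A kernel $p$ is spread if and only if, for every nonempty compact set $K$, there are $L,\eta,C>0$ such that
\begin{equation}\label{eq-linear}
\max_{x\in K}p(x,y)\le C\int_Ep(x,y)\,dx
\end{equation}
for all $y$ and all measurable $E\subset B_L$ with $|B_L\setminus E|\le\eta$.
\end{lemma}

\begin{proof}
If $p$ is spread, take $L=1/\delta$, $\eta=\delta/2$ and $C=2/\delta^2$. Conversely, fix $y$, let $M$ be the left-hand side of \eqref{eq-linear} and set
\[
D:=\big\{x\in B_L:\ p(x,y)\ge M/(2C|B_L|)\big\}.
\]
If $|D|\le\eta$, then \eqref{eq-linear} with $E=B_L\setminus D$ gives $M\le M/2$, which is absurd. Hence $\delta=\min\{\eta,\,1/L,\,1/(2C|B_L|)\}$ is suitable.
\end{proof}

\section{The criterion on the kernel}\label{sec-kernel}

\subsection*{Proof of Theorem \ref{res-1}-(a)}

The argument follows the classical proof of the Denjoy--Lusin theorem \cite[Chapter VI]{Zyg59}. Let $K$ be a closed ball and let $L,\eta,C$ be given by Lemma \ref{res-linear}. Since $u$ is finite almost everywhere, the set $E=B_L\cap\{u\le M\}$ satisfies $|B_L\setminus E|\le\eta$ for some finite $M$. By Tonelli's theorem,
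\[
\int\max_{x\in K}p(x,y)\,g(y)\,dy\le C\int_Eu(x)\,dx<\infty.
\]
By dominated convergence, $u$ is finite and continuous on $K$.\qed

\subsection*{Building the marginals}

\begin{lemma}\label{res-build}
Suppose that the points $x_k,y_k$, $k\ge1$, satisfy $|y_k|\ge k$ and
\begin{equation}\label{eq-peak}
\big|\{x\in B_k:\ p(x,y_k)\ge4^{-k}p(x_k,y_k)\}\big|\le2^{-k}.
\end{equation}
Then there are marginals for which $u(x_k)\to\infty$. If $p$ is a Schwartz convolution kernel, $\mu$ can be prescribed and $\nu$ can be taken $C^\infty$.
\end{lemma}

\begin{proof}
Let $\zeta_k$ be a smooth probability density supported in a ball centered at $y_k$. We take the radius less than $1$ and so small that
\[
\tfrac12\,p(x,y_k)\le\int p(x,y)\zeta_k(y)\,dy\le2\,p(x,y_k),\qquad x\in B_k\cup\{x_k\}.
\]
Take a smooth function $g_0>0$ with $\int\alpha g_0<\infty$. By \eqref{eq-alpha}, the function $u_0:=\int p(\cdot,y)g_0(y)\,dy$ is finite, positive and continuous. Put
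\[
g:=g_0+\sum_{k\ge1}\frac{2^k}{p(x_k,y_k)}\,\zeta_k,\qquad u:=\int p(\cdot,y)g(y)\,dy.
\]
The sum is locally finite, so $g$ is smooth. We have $u(x_k)\ge2^{k-1}$. By the Borel--Cantelli lemma, almost every $x$ belongs to only finitely many of the sets in \eqref{eq-peak}. For such an $x$, the $k$-th term contributes at most $2^{1-k}$ to $u(x)$ when $k$ is large. Hence $u$ is finite almost everywhere.

Choose a marginal $\mu$ with $\int\alpha\mu/u_0<\infty$, and define
\[
f:=\mu/u,\qquad v:=\int p(x,\cdot)f(x)\,dx,\qquad\nu:=gv.
\]
Since $f\le\mu/u_0$, dominated convergence shows that $v$ is finite and continuous. It is positive because $f>0$ almost everywhere. Moreover $\int\nu=\int fu=\int\mu=1$. So $\nu$ is a marginal and $(f,g)$ solves \eqref{eq-S} almost everywhere. By uniqueness, $u$ is the function attached to $(\mu,\nu)$.

If $\theta$ is a Schwartz function, take $g_0=1$ instead. Then $u_0=\int\theta$ is constant, and $f$ is integrable for every marginal $\mu$. It follows that $v=\theta*f$ and $\nu$ are smooth.
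\end{proof}

\subsection*{Completion of the proof of Theorem \ref{res-1}}

Suppose that $p$ is not spread. Then there are a compact set $K$ and points $x'_j\in K$, $y'_j\in\Rd$ such that
\[
\big|\{x\in B_j:\ p(x,y'_j)\ge p(x'_j,y'_j)/j\}\big|<1/j,\qquad j\ge1.
\]
We have $|y'_j|\to\infty$, because along a bounded subsequence these sets would eventually contain $B_1$.

For (b), take $(x_k,y_k)=(x'_j,y'_j)$ with $j\ge4^k$ so large that $|y'_j|\ge k$. Lemma \ref{res-build} gives marginals for which $u$ is unbounded on $K$. By Lemma \ref{res-lsc}, $u$ is essentially unbounded on any open ball containing $K$.

For (c), let $(x_k)$ take every value in $\mathbb Q^d$ infinitely often. Set $y_k=y'_j-x'_j+x_k$, where $j\ge4^k$ is so large that $|y_k|\ge k$ and $B_k-x_k+K\subset B_j$. Then \eqref{eq-peak} holds by translation invariance, and Lemma \ref{res-build} gives $u=\infty$ on $\mathbb Q^d$.\qed

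\section{The criterion on the marginals}\label{sec-marginal}

In this section $p(x,y)=\theta(y-x)$, so that $v=\theta*f$.

\subsection*{Sliding an auxiliary solution}

\begin{proposition}\label{res-slide}
If the marginal $\nu$ satisfies \eqref{eq-dri}, then $u$ is finite and continuous for every convolution kernel $\theta$ and every marginal $\mu$.
\end{proposition}

\begin{proof}
Let $B$ be any closed ball of diameter $1$. It is enough to prove that $u$ is finite and continuous on $B$. Set $B':=B+B_1$ and $m:=\min_{B'}\mu>0$.

\step{The barrier}
By \eqref{eq-dri}, the function $\bar\nu(y):=\max_{|h|\le1}\nu(y+h)$ is integrable. Choose $R$ such that
\[
\varepsilon:=\frac1{|B|}\int_{|y|>R}\bar\nu(y)\,dy\le\frac m3.
\]
Apply Lemma \ref{res-ae} to the functions $\varepsilon\1_B$ and $\bar\nu\1_{\{|y|>R\}}$. Call the solution $(\varphi,\gamma)$, and let $U(x):=\int\theta(y-x)\gamma(y)\,dy$. Then
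\begin{equation}\label{eq-aux}
\varphi\,U=\varepsilon\qquad\text{almost everywhere on }B.
\end{equation}
In particular, $U(x_1)<\infty$ for some $x_1\in B$.

By Lemma \ref{res-lsc}, $U$ is bounded away from zero on $B$. After rescaling $(\varphi,\gamma)$ and modifying $\varphi$ on a null set, we may therefore assume that $\varphi\le\1_B$. Then $\theta*\varphi$ is finite and positive everywhere, and we take the version $\gamma=\1_{\{|y|>R\}}\,\bar\nu/(\theta*\varphi)$. Write $\varphi_h:=\varphi(\cdot-h)$. Since $\nu(y)\le\bar\nu(y-h)$, we obtain
\begin{equation}\label{eq-dom}
\nu(y)\le\gamma(y-h)\,(\theta*\varphi_h)(y),\qquad|h|\le1,\ |y|>R+1.
\end{equation}

\step{Comparison}
As $g$ is locally bounded, the number
\[
N:=\sup_{x\in B'}\int_{|y|\le R+1}\theta(y-x)g(y)\,dy
\]
is finite and positive. Put $c:=m/(3N)$. We claim that, for each $|h|\le1$,
\begin{equation}\label{eq-comp}
f\ge c\,\varphi_h\qquad\text{almost everywhere}.
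\end{equation}
Let $D:=\{f<c\varphi_h\}$, which is a subset of $B'$. By the first equation of \eqref{eq-S},
\begin{equation}\label{eq-split}
m|D|\le\int_D\mu(x)\,dx=\int g(y)\,\big(\theta*(f\1_D)\big)(y)\,dy.
\end{equation}
Since $f\le c$ on $D$, the region $\{|y|\le R+1\}$ contributes at most $cN|D|=m|D|/3$ to the last integral.

Now take $|y|>R+1$ with $v(y)<\infty$, and consider the values at $y$ of
\[
a=\theta*(f\1_D),\quad b=\theta*(f\1_{D^c}),\quad
a'=c\,\theta*(\varphi_h\1_D),\quad b'=c\,\theta*(\varphi_h\1_{D^c}).
\]
They are finite, the sums $a+b$ and $a'+b'$ are positive, and the definition of $D$ gives $a\le a'$ and $b\ge b'$. With \eqref{eq-dom}, it follows that
\[
g(y)\,a=\nu(y)\frac a{a+b}\le\nu(y)\frac{a'}{a'+b'}
\le\gamma(y-h)\,\big(\theta*(\varphi_h\1_D)\big)(y).
\]
By Tonelli's theorem and \eqref{eq-aux}, the integral in $y$ of the right-hand side is at most
\[
\int_D\varphi(x-h)\,U(x-h)\,dx=\varepsilon|D|\le m|D|/3.
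\]
Thus \eqref{eq-split} yields $m|D|\le\frac23m|D|$. As $|D|$ is finite, it is zero, which proves \eqref{eq-comp}.

\step{Conclusion}
Convolving \eqref{eq-comp} with $\theta$ gives $v\ge c\,\theta*\varphi_h$ at every point. By \eqref{eq-dom},
\[
g(y)\le c^{-1}\gamma(y-h),\qquad|h|\le1,\ |y|>R+1.
\]
Given $x\in B$, use this with $h=x-x_1$. For $r\ge R+1$, we get
\[
\int_{|y|>r}\theta(y-x)g(y)\,dy\le c^{-1}\int_{|y|>r-1}\theta(y-x_1)\gamma(y)\,dy.
\]
The right-hand side does not depend on $x$. It tends to $0$ as $r\to\infty$, because $U(x_1)<\infty$. Hence $u$ is the uniform limit on $B$ of the finite continuous functions $x\mapsto\int_{|y|\le r}\theta(y-x)g(y)\,dy$.
\end{proof}

\subsection*{Peaks placed at random}

For the rest of the section, we assume that $\sum_k\nu_k=\infty$. For $k\in\ZZ^d$, let $\chi_k$ be a smooth probability density with compact support in the nonempty open set $\{y\in Q_k:\nu(y)>\nu_k/2\}$. For $F\subset\ZZ^d$, put $\chi_F:=\sum_{k\in F}\chi_k$. A cube $Q$ with sides parallel to the axes and of length at most $1$ meets at most $2^d$ of the cubes $Q_k$, so that
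\begin{equation}\label{eq-cube}
\int_Q\chi_F\le2^d.
\end{equation}
Moreover, $u(x)=\int\theta(y-x)\,\nu(y)/v(y)\,dy$. For any point $x$ and any weights $w_k\ge0$, Jensen's inequality therefore gives
\begin{equation}\label{eq-Jensen}
\theta\ge\sum_kw_k\,\chi_k(\cdot+x)
\quad\Longrightarrow\quad
u(x)\ge\frac12\sum_k\frac{w_k\,\nu_k}{\int\chi_kv}.
\end{equation}
In both constructions below, the task is to bound $v$ from above.

\begin{proposition}\label{res-random}
If \eqref{eq-dri} fails, then for every marginal $\mu$ there is a $C^\infty$ function $\theta\ge1$ for which $u$ is wild.
\end{proposition}

\begin{proof}
Let $(O_i)_{i\ge1}$ enumerate the dyadic cubes of side at most $1$, and let $\xi_i$ be independent random points, with $\xi_i$ uniform in $O_i$. The set $I_i:=\{k:\operatorname{dist}(Q_k,O_i)\ge i\}$ has a finite complement in $\ZZ^d$. Define
\[
\theta(z):=1+\sum_{i\ge1}2^{-i}|O_i|\,\chi_{I_i}(z+\xi_i).
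\]
The $i$-th term is smooth and vanishes for $|z|<i$, so $\theta$ is smooth. By \eqref{eq-cube}, $\EE\,\theta(z)\le1+2^d$ for every $z$. The random variables $Z_k:=\int\chi_k\,(\theta*\mu)$ thus satisfy $Z_k\ge1$ and $\EE Z_k\le1+2^d$.

We claim that $\sum_k\nu_k/Z_k=\infty$ almost surely. Let $\Omega_M$ be the event that this sum is at most $M$. By the Cauchy--Schwarz inequality,
\[
M\ge\sum_k\nu_k\,\EE\big[\1_{\Omega_M}/Z_k\big]\ge\frac{\PP(\Omega_M)^2}{1+2^d}\sum_k\nu_k.
\]
Hence $\PP(\Omega_M)=0$ for all $M$, as claimed.

Fix a realization for which the series diverges, and consider the corresponding solution. Since $\theta\ge1$, we have $\int g\le u$, so $g$ is integrable and we normalize it by $\int g=1$. Then $u\ge1$, $f\le\mu$ and $\int\chi_kv\le Z_k$. By \eqref{eq-Jensen},
\[
u(\xi_i)\ge2^{-i-1}|O_i|\sum_{k\in I_i}\frac{\nu_k}{Z_k}=\infty,\qquad i\ge1.
\]
The points $\xi_i$ are dense, so $u$ is wild.
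\end{proof}

\subsection*{A variant in the Schwartz class}

\begin{proposition}\label{res-schwartz}
If \eqref{eq-dri} fails, there are a positive Schwartz function $\theta$ and a Schwartz marginal $\mu$ for which $u$ is wild.
\end{proposition}

\begin{proof}
Let $(x_j)_{j\ge1}$ take every value in $\mathbb Q^d$ infinitely often, with $|x_j|\le j$. Every tail of $\sum\nu_k$ diverges. We can therefore choose inductively radii $0=R_1<R_2<\cdots$, tending to infinity, and finite sets $F_j\subset\ZZ^d$ such that:
\begin{enumerate}[(i)]
\item $\sum_{k\in F_j}\nu_k\ge1$;
\item the set $Y_j:=\bigcup_{k\in F_j}Q_k$ satisfies $Y_j+B_j\subset A_j:=\{R_j\le|z|<R_{j+1}\}$.
\end{enumerate}
The function $\chi_{F_j}(\cdot+x_j)$ is smooth, with compact support in $A_j$. Choose $s_j>0$ so small that $\sum_js_j\chi_{F_j}(\cdot+x_j)$ converges in the Schwartz space. Then choose a positive Schwartz function $\theta_0$ with $\theta_0\le s_j$ on $A_j$ for all $j$, and set
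\[
\theta:=\theta_0+\sum_{j\ge1}s_j\,\chi_{F_j}(\cdot+x_j).
\]

Fix $l\in\ZZ^d$. For all but finitely many $j$ we have $Q_l\subset B_j$. For these $j$ and for $y\in Y_j$, the cube $y-Q_l$ lies in $A_j$, and \eqref{eq-cube} bounds the integral of $\theta$ over it by $(1+2^d)s_j$. As $\theta$ is bounded, it follows that
\[
C_l:=\sup_{j\ge1}\ \sup_{y\in Y_j}\ \frac1{s_j}\int_{Q_l}\theta(y-x)\,dx<\infty.
\]
The function $\theta_*(x):=\min_{|y|\le1}\theta(y-x)$ is positive and continuous. Hence there is a Schwartz marginal $\mu$ such that
\[
C:=\sum_lC_l\,\sup_{Q_l}(\mu/\theta_*)<\infty.
\]

Normalize the solution by $\int_{B_1}g=1$. Then $u\ge\theta_*$ and $f\le\mu/\theta_*$, so that $v\le Cs_j$ on $Y_j$. The sets $F_j$ are disjoint, and for $x\in\mathbb Q^d$ we deduce from \eqref{eq-Jensen} that
\[
u(x)\ge\frac1{2C}\sum_{j:\,x_j=x}\ \sum_{k\in F_j}\nu_k=\infty.\qedhere
\]
\end{proof}

\section{Transition densities}\label{sec-Markov}

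\subsection*{Proof of Theorem \ref{res-3}-(a)}

We use a lacunary Lévy measure, a classical source of counterexamples (see Orey \cite{Ore68}). Let $n_1=2$ and $n_{k+1}=\exp(n_k^5)$, and put
\[
\varepsilon_k:=n_k^{-4},\qquad\lambda_k:=n_k^6.
\]
Let $J_k$, $k\ge1$, be independent compound Poisson processes. The process $J_k$ has rate $\lambda_k$ and its jumps are distributed as $\varepsilon_kV$, where $V$ is uniform on $[1,2]$. The mean of $J_k(t)$ is $\frac32tn_k^2$ and its variance is $\frac73tn_k^{-2}$. The series
\[
X_t:=\sum_{k\ge1}\big(\EE J_k(t)-J_k(t)\big)
\]
converges in $L^2$ and defines a Lévy process with bounded negative jumps.

\step{Smoothness}
We have $\EE e^{i\xi X_t}=e^{-t\psi(\xi)}$, where
\[
\psi(\xi)=\sum_k\lambda_k\,\EE\big[1-e^{-i\xi\varepsilon_kV}-i\xi\varepsilon_kV\big].
\]
Since $\sum_k\lambda_k\varepsilon_k^2<\infty$, the derivatives of $\psi$ of order at least two are bounded, and $\psi'$ grows at most linearly. Each term of the series has a nonnegative real part, and $|\EE\cos(sV)|\le2/|s|$. For $4n_k^4\le|\xi|\le4n_{k+1}^4$, we therefore have
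\[
\operatorname{Re}\psi(\xi)\ge n_k^6/2,\qquad\log|\xi|\le5n_k^5.
\]
So $\operatorname{Re}\psi(\xi)/\log|\xi|\to\infty$, which is the condition of Hartman and Wintner \cite{HW42}. Consequently $e^{-t\psi}$ is a Schwartz function, and $X_t$ has a Schwartz density $\theta_t$.

\step{Positivity}
Fix $t>0$ and write
\[
X_t=c_k-S_k+W_k,\qquad S_k:=J_1(t)+\dots+J_k(t),\qquad c_k:=\EE S_k.
\]
The remainder $W_k$ is centered and independent of $S_k$. Its standard deviation $\sigma_k$ satisfies
\begin{equation}\label{eq-sigma}
\sigma_k\le\sqrt{3t}/n_{k+1}=\sqrt{3t}\,\exp(-n_k^5),
\end{equation}
and $\PP(|W_k|\le2\sigma_k)\ge3/4$ by Chebyshev's inequality.

The support of $S_k$ contains $[\varepsilon_k,\infty)$, while $c_k\to\infty$ and $\sigma_k\to0$. Hence $X_t$ charges every open interval, and $\{\theta_t>0\}$ is open and dense. This holds for all $t>0$, so $\theta_t=\theta_{t/2}*\theta_{t/2}$ is positive everywhere.

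\step{The peaks}
Let $\Lambda_k:=\lambda_1+\dots+\lambda_k\le n_k^7$. Since $\PP(S_k=0)=e^{-t\Lambda_k}$,
\[
\PP(|X_t-c_k|\le2\sigma_k)\ge\tfrac34\,e^{-t\Lambda_k}.
\]
There is thus a point $z_k$ with
\begin{equation}\label{eq-high}
|z_k-c_k|\le2\sigma_k,\qquad\theta_t(z_k)\ge e^{-t\Lambda_k}/(6\sigma_k).
\end{equation}

We now bound the mass near $z_k$. Set $a_k:=\varepsilon_k^{-1}\log\Lambda_k\le7n_k^4\log n_k$. All the jumps which make up $S_k$ are at least $\varepsilon_k$, so
\[
\EE e^{-a_kS_k}\le\exp\big(-t\Lambda_k(1-e^{-a_k\varepsilon_k})\big)=e^{t-t\Lambda_k}.
\]
The inequality $e^{-s}-1+s\le s^2/2$ for $s\ge0$, together with Fatou's lemma, gives $\EE e^{a_kW_k}\le e^{a_k^2\sigma_k^2/2}$. By \eqref{eq-sigma}, $a_k\sigma_k\to0$. For fixed $L>0$, Markov's inequality now yields
\[
\PP(X_t\ge z_k-L)\le\PP(W_k-S_k\ge-L-2\sigma_k)
\le\exp\big(a_kL+t-t\Lambda_k+o(1)\big).
\]
Combining this with \eqref{eq-sigma} and \eqref{eq-high}, we obtain
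\[
\frac1{\theta_t(z_k)}\int_{-L}^L\theta_t(z_k+h)\,dh
\le6\sqrt{3t}\,\exp\big(7Ln_k^4\log n_k-n_k^5+t+o(1)\big)\longrightarrow0.
\]
If \eqref{eq-N} held, the left-hand side would be at least $\delta^2$ for $L=1/\delta$. Hence $\theta_t$ is not spread.\qed

\subsection*{Proof of Theorem \ref{res-3}-(b)}

We verify \eqref{eq-linear}. Let $K$ lie in the interior of $B_r$, and set $\rho:=r+A$, $L:=\rho+1$ and $\eta:=|B_1|/2$. Let $E\subset B_L$ be measurable with $|B_L\setminus E|\le\eta$. For $|y|\le\rho$, the inequality \eqref{eq-linear} follows from $|E|\ge\eta$ and from the continuity and positivity of $p_T$ on $B_L\times B_L$.

Take $|w|=\rho$, $x\in B_r$, $|x'-w|\le1$ and $0<t\le T$. By \eqref{eq-Aronson},
\[
p_t(w,x)\le A\,t^{-d/2}e^{-A/t}\le A^2\,p_t(w,x').
\]
Since $|E\cap(w+B_1)|\ge\eta$, every Borel set $D\subset B_r$ satisfies
\begin{equation}\label{eq-sphere}
\PP_w(X_t\in D)\le A^2\eta^{-1}|D|\ \PP_w(X_t\in E),
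\end{equation}
where $X$ now denotes the process of the statement.

Start the process from a point $y$ with $|y|>\rho$, and let $\tau$ be its hitting time of $B_\rho$. By continuity of the paths, $X_T\in D$ implies $\tau<T$, and $|X_\tau|=\rho$ on the event $\{\tau<T\}$. The strong Markov property and \eqref{eq-sphere}, used with $w=X_\tau$ and $t=T-\tau$, give
\[
\PP_y(X_T\in D)\le A^2\eta^{-1}|D|\ \PP_y(X_T\in E).
\]
Divide by $|D|$ and let $D$ be a ball shrinking to a point $x\in K$. By continuity and symmetry of $p_T$, we obtain
\[
p_T(x,y)\le A^2\eta^{-1}\int_Ep_T(x',y)\,dx'.
\]
Lemma \ref{res-linear} shows that $p_T$ is spread.\qed

\end{document}
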